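# NIKAIDO-ISODA REFORMULATIONS OF GENERALIZED NASH GAMES WHOSE PAYOFFS ARE GIVEN ONLY ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nikaido-Isoda reformulations of normalized Nash equilibria evaluate the payoff functions at points that violate the joint constraints. We ask whether suitable values at these points can be supplied when the payoffs are given only on a compact convex feasible set, where they are convex in each player's own variables. The answer is positive for Lipschitz continuous semialgebraic payoffs: they have Lipschitz extensions to the whole space with the same convexity property. Such a game therefore has an equilibrium, without any continuity assumption on the strategy sets. Each of these two conclusions holds for all Lipschitz payoffs definable in a given o-minimal structure if and only if the structure is polynomially bounded. Both can fail for semialgebraic payoffs that are Hölder continuous with any prescribed exponent below one. For feasible sets with interior points, we also characterize the extendable payoffs and the sets on which all Lipschitz payoffs are extendable. On such sets, whenever extensions exist, we construct one whose normalized equilibria are exactly those common to all extensions.

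**Key Words:** Generalized Nash equilibria, normalized Nash equilibria, Nikaido-Isoda-function, partially convex extension, semialgebraic functions, o-minimal structures.

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with joint constraints, and we begin by fixing the setting.

There are $N\ge 2$ players. Player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$, and $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ collects the choices of all players. The joint constraints are described by a nonempty, compact and convex set $X\subseteq\mathbb R^n$, which gives player $\nu$ the strategy set
$$X_\nu(x^{-\nu}):=\{x^\nu\mid (x^\nu,x^{-\nu})\in X\}.$$
A *payoff on $X$* for player $\nu$ is a continuous function $\theta_\nu:X\to\mathbb R$ such that $\theta_\nu(\cdot,x^{-\nu})$ is convex on $X_\nu(x^{-\nu})$ for every $x\in X$. A point $x^*\in X$ is a *solution* of the GNEP if $x^{*,\nu}$ minimizes $\theta_\nu(\cdot,x^{*,-\nu})$ on $X_\nu(x^{*,-\nu})$ for all $\nu$. Only feasible points occur in this definition.

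An *extension* of $\theta_\nu$ will always mean a continuous function $\Theta_\nu:\mathbb R^n\to\mathbb R$ that agrees with $\theta_\nu$ on $X$ and is convex in $x^\nu$ on all of $\mathbb R^{n_\nu}$ for every $x^{-\nu}$. Von Heusinger and Kanzow [7] take such globally defined functions as their data. They use the Nikaido-Isoda-function [13]
$$\Psi(x,y):=\sum_{\nu=1}^N\big[\Theta_\nu(x^\nu,x^{-\nu})-\Theta_\nu(y^\nu,x^{-\nu})\big]$$
and, for $0<\alpha<\beta$, the functions
$$\hat V_\alpha(x):=\max_{y\in X}\Big[\Psi(x,y)-\frac\alpha2\|x-y\|^2\Big],\qquad \hat V_{\alpha\beta}:=\hat V_\alpha-\hat V_\beta .$$
A point $x^*\in X$ with $\Psi(x^*,y)\le0$ for all $y\in X$ is a *normalized equilibrium*. Since $X$ is compact, such points exist by Rosen's theorem [15], and each of them solves the GNEP. By [7, Theorems 3.3 and 4.2], they are exactly the global minima of each of the problems
$$\min_{x\in X}\hat V_\alpha(x)\qquad\text{and}\qquad \min_{x\in\mathbb R^n}\hat V_{\alpha\beta}(x), \tag{1}$$
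and both optimal values are zero.

Even for $x,y\in X$, the point $(y^\nu,x^{-\nu})$ may be infeasible. Hence (1) uses data that are not part of the game. A model need not provide these data. For instance, the payoffs of the internet switching model in [7, Example 5.5] are not defined on the whole space. This leads to our question:

*Given payoffs on $X$, can the missing values be chosen so that the reformulations (1) apply, and how do the minima of (1) depend on the choice?*

For a function that is convex in all variables on a bounded convex set, a finite convex extension exists if and only if the function is Lipschitz, see [17, Theorem 4.1]. For games, Lipschitz continuity turns out to be insufficient. Our main result is that it becomes sufficient for semialgebraic payoffs, on every compact convex set $X$. Among o-minimal classes of payoffs, the only obstruction is the presence of the exponential function.

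The paper is organized as follows. For sets with interior points, Section 2 gives a criterion for extendability and identifies the equilibria that are normalized for every extension. Section 3 contains the main extension theorem and the resulting existence theorem. Section 4 shows that the hypotheses are sharp, using two-player games without a solution. Section 5 determines the sets with interior points on which every Lipschitz payoff extends. Some remarks follow in Section 6.

The closest earlier work concerns existence. Rosen [15] and later generalizations such as [3] make assumptions on the payoffs at infeasible points. Banks and Duggan [2] work with payoffs on $X$ only, but require the maps $X_\nu(\cdot)$ to be lower semicontinuous. Tóbiás [16] showed by an example that this requirement cannot be dropped from their theorem. If the payoffs are continuously differentiable near $X$, a solution can be obtained from a variational inequality, cf. [6]. Our existence theorem for Lipschitz semialgebraic payoffs needs none of these three kinds of assumptions. Nonexistence as such is due to [16]; the purpose of our examples is to locate the regularity at which it occurs. Definable Lipschitz extensions without a convexity requirement exist in every o-minimal structure, see Aschenbrenner and Fischer [1], so the dichotomy found here is caused by partial convexity. We are not aware of earlier work on the extension question above.

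Regarding notation, $\|\cdot\|$ is the Euclidean norm and $N_X(x)$ is the normal cone of $X$ at $x$. When a single player $\nu$ is under consideration, we write
$$x=(u,z):=(x^\nu,x^{-\nu}),\qquad x'=(u',z'),\qquad \theta:=\theta_\nu,\qquad X(z):=X_\nu(x^{-\nu}),$$
and $\partial$ denotes the convex subdifferential with respect to $u$. As in [7], payoffs are minimized.

## 2 A Canonical Extension

We first observe that the values outside $X$ do influence the problems (1).

**Example 2.1** Take the game from [7, Example 2.4]. Here $\theta_1=-x_1$, $\theta_2=0$, and
$$X=\{x\in\mathbb R^2\mid x\ge0,\ x_1\le m(x_2)\},\qquad m(x_2):=\min\{1-x_2,\tfrac32-2x_2\}.$$
The solutions are the points of $X$ with $x_1=m(x_2)$. For the extensions $\Theta_1=-x_1$ and $\Theta_2=0$, the only normalized equilibrium is $(1,0)$. Another extension of $\theta_1$ is $\Theta_1=\max\{-x_1,-m(x_2)\}$. At every solution, $x_1$ minimizes this function over all of $\mathbb R$, so now every solution is normalized.

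For the rest of this section, assume that $\operatorname{int}X\neq\emptyset$. Fix a player and put
$$\Gamma:=\operatorname{cl}\{(x',g)\mid x'\in\operatorname{int}X,\ g\in\partial\theta(x')\}.$$
For $(x',g)\in\Gamma$ and $x\in X$, let
$$D(x',g;x):=\theta(x')+g^T(u-u')-\theta(x).$$
Both objects depend only on the payoff on $X$. If $\theta$ is Lipschitz with constant $L$, then $\|g\|\le L$ for all $(x',g)\in\Gamma$.

The formula in the next result combines the usual extension of a convex function by affine minorants with McShane's extension formula [9].

**Theorem 2.2** *Let $\operatorname{int}X\ne\emptyset$. A payoff $\theta$ on $X$ has an extension if and only if $\Gamma$ is bounded and*
$$D(x',g;x)\le0\quad\text{for all }(x',g)\in\Gamma\text{ and }x\in X\text{ with }z=z'. \tag{2}$$
*In this case there is a continuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and*
$$D(x',g;x)<\omega(\|z-z'\|)\quad\text{for all }(x',g)\in\Gamma\text{ and }x\in X\text{ with }z\ne z', \tag{3}$$
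*and every such $\omega$ yields the extension*
$$\Theta^\omega(u,z):=\max_{(x',g)\in\Gamma}\big[\theta(x')+g^T(u-u')-\omega(\|z-z'\|)\big]. \tag{4}$$

**Proof.** Let $\Theta$ be an extension. If $x'\in\operatorname{int}X$, the convex functions $\Theta(\cdot,z')$ and $\theta(\cdot,z')$ agree near $u'$ and hence have the same subgradients there. By continuity of $\Theta$, we obtain
$$\Theta(v,z')\ge\theta(x')+g^T(v-u')\qquad\forall v\in\mathbb R^{n_\nu},\ \forall (x',g)\in\Gamma. \tag{5}$$
This implies (2). For $g\neq0$, the choice $v=u'+g/\|g\|$ bounds $\|g\|$ by twice the maximum of $|\Theta|$ on the set of points within distance one of $X$. Hence $\Gamma$ is bounded.

Conversely, let $\Gamma$ be bounded, hence compact, and let (2) hold. For $\delta\geq0$, let $\omega_0(\delta)$ be the maximum of $\max\{D(x',g;x),0\}$ over all $(x',g)\in\Gamma$ and $x\in X$ with $\|z-z'\|\le\delta$. This function is bounded and nondecreasing. Compactness and (2) give $\omega_0(\delta)\to0$ as $\delta\downarrow0$. Therefore
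$$\omega(0):=0,\qquad \omega(\delta):=\delta+\frac1\delta\int_\delta^{2\delta}\omega_0(s)\,ds\quad(\delta>0)$$
is continuous and satisfies (3).

Now take any $\omega$ as in the statement. The function (4) is continuous because $\Gamma$ is compact, and it is convex in $u$. By (2) and (3), we have $\Theta^\omega\le\theta$ on $X$. Since $\operatorname{int}X$ is dense in $X$ and $\Gamma$ is compact, each $x\in X$ admits a vector $g$ with $(x,g)\in\Gamma$. This pair shows that $\Theta^\omega(x)\ge\theta(x)$. □

We call (4) a *canonical extension*. The next result justifies the name. In particular, the normalized equilibria of canonical extensions do not depend on the choice of $\omega$.

**Theorem 2.3** *Let $\operatorname{int}X\neq\emptyset$, suppose that all payoffs $\theta_\nu$ have extensions, and choose a canonical extension for each player. Then $x^*\in X$ is a normalized equilibrium for these extensions if and only if it is a normalized equilibrium for every choice of extensions. In particular, at least one solution is normalized for every choice.*

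**Proof.** For any extensions $\Theta_\nu$, the point $x^*$ is normalized if and only if it minimizes the finite convex function $y\mapsto\sum_\nu\Theta_\nu(y^\nu,x^{*,-\nu})$ on $X$. This is equivalent to
$$0\in\partial_{x^1}\Theta_1(x^*)\times\dots\times\partial_{x^N}\Theta_N(x^*)+N_X(x^*).$$
It therefore suffices to show, for a fixed player, that $\partial\Theta^\omega(x)\subseteq\partial\Theta(x)$ for every $x\in X$ and every extension $\Theta$.

The set $\partial\Theta^\omega(x)$ is the convex hull of the vectors $g$ belonging to maximizers $(x',g)$ in (4), see [8, Section VI.4.4]. Since $\Theta^\omega(x)=\theta(x)$, the strict inequality (3) forces each maximizer to satisfy $z'=z$ and $\theta(x')+g^T(u-u')=\theta(x)$. Then (5) reads
$$\Theta(v,z)\ge\Theta(u,z)+g^T(v-u)\qquad\forall v\in\mathbb R^{n_\nu}.$$
Hence $g$ lies in the convex set $\partial\Theta(x)$. □

For a Lipschitz payoff, only condition (2) can fail. It requires that a limit of subgradients taken at interior points be a subgradient on the limiting strategy set. The difficulty is that this set may be much larger than the strategy sets along the sequence.

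## 3 A Lipschitz Extension of Tame Payoff Functions

In this section we verify (2), together with a linear bound in (3), for a class of payoffs that contains all Lipschitz semialgebraic ones.

An *o-minimal structure* $\mathcal S$ on the real field is a collection of subsets of the spaces $\mathbb R^m$, called *definable* sets, with the following properties. It contains all semialgebraic sets. It is closed under finite unions, complements, Cartesian products and coordinate projections. Its members in $\mathbb R$ are finite unions of points and intervals.

A function is definable if its graph is. Any set described by a first-order formula in definable sets and functions is again definable. The structure is *polynomially bounded* if each definable $f:\mathbb R\to\mathbb R$ satisfies $|f(t)|\le t^m$ for some $m$ and all large $t$. The semialgebraic sets and the globally subanalytic sets are examples, also after all real power functions are adjoined. We refer to [5] for background and use three known facts.

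**(F1)** *Definable choice* [5, Section 4]. If $B\subseteq(0,1)\times\mathbb R^m$ is definable and all its fibres over $(0,1)$ are nonempty, then $B$ contains the graph of a definable map $(0,1)\to\mathbb R^m$.

**(F2)** *Finiteness of exponents* (Miller [10, Proposition 5.2], see also [5, Section 4]). Let $\mathcal S$ be polynomially bounded and let $T:(0,1)^2\to(0,\infty)$ be definable. Then there is a finite set $\Lambda\subset\mathbb R$ such that, for every $c\in(0,1)$, the limit $\lim_{\varepsilon\downarrow0}\varepsilon^{-\lambda}T(c,\varepsilon)$ exists in $(0,\infty)$ for some $\lambda\in\Lambda$.

**(F3)** *Growth dichotomy* (Miller [11]). If $\mathcal S$ is not polynomially bounded, then the exponential function is definable.

**Definition 3.1** *A function $\theta:X\to\mathbb R$ is called $\mathcal S$-tame if it is the restriction to $X$ of a definable function $f:\mathbb R^n\to\mathbb R$.*

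No continuity or convexity is required of $f$ outside $X$. Thus a definable function on a definable set $X$ is tame, since it can be continued by zero. The definition also allows $X$ itself to be nondefinable.

Our first lemma does not use tameness. It compares difference quotients on the parallel cross sections of a triangle in $X$. For $d\in\mathbb R^{n_\nu}$, we write $\bar d:=(d,0)\in\mathbb R^n$.

**Lemma 3.2** *Let $\theta$ be a payoff on $X$ with Lipschitz constant $L$, and let $x',\,p,\,p+\bar d\in X$. Put $r:=\|p-x'\|$ and*
$$p_t:=x'+t(p-x'),\qquad \psi(t):=\frac{\theta(p_t+t\bar d)-\theta(p_t)}{t},\qquad 0<t\le1.$$
*Then the following statements hold:*

*(a) $\psi(s)\le\psi(t)+2Lr\,(t/s-1)$ for $0<s\le t\le1$.*

*(b) If $x'\in\operatorname{int}X$ and $g\in\partial\theta(x')$, then $g^Td\le\psi(s)+2Lr$ for all sufficiently small $s>0$.*

**Proof.** (a) The points $p_t$ and $p_t+t\bar d=(1-t)x'+t(p+\bar d)$ lie in $X$, and $\theta$ is convex on the segment between them. Since $\|p_t-p_s\|=(t-s)r$, we obtain
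$$s\psi(s)\le\theta(p_t+s\bar d)-\theta(p_t)+2L(t-s)r\le s\psi(t)+2L(t-s)r.$$

(b) For small $s$, we have $x'+s\bar d\in X$. Since $\|p_s-x'\|=sr$, it follows that
$$s\,g^Td\le\theta(x'+s\bar d)-\theta(x')\le s\psi(s)+2Lsr. \qquad\square$$

Applying (a) along finer and finer geometric progressions gives
$$\psi(s)\le\psi(1)+2Lr\log(1/s).$$
This bound diverges as $s\downarrow0$. The key step is that the logarithm can be replaced by a constant, uniformly over any family definable in a polynomially bounded structure.

**Lemma 3.3** *Let $\mathcal S$ be polynomially bounded, and let $\phi:Q\times(0,1]\to\mathbb R$ be definable. Suppose that, for every $q\in Q$, the function $\phi(q,\cdot)$ is continuous and*
$$\phi(q,s)\le\phi(q,t)+\frac ts-1\qquad\text{for }0<s\le t\le1. \tag{6}$$
*Then there is a constant $C\geq0$ such that $\phi(q,s)\le\phi(q,1)+C$ for all $q\in Q$ and $s\in(0,1]$.*

**Proof.** Assume the contrary. By (F1), there is a definable map $q:(0,1)\to Q$ such that, for each $\varepsilon\in(0,1)$, the function
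$$F_\varepsilon(s):=\phi(q(\varepsilon),s)-\phi(q(\varepsilon),1)$$
takes a value of at least $1/\varepsilon$. Since $F_\varepsilon$ is continuous and $F_\varepsilon(1)=0$, the number
$$T(c,\varepsilon):=\max\{s\in(0,1]\mid F_\varepsilon(s)\ge c/\varepsilon\}$$
exists for every $c\in(0,1)$ and satisfies $F_\varepsilon(T(c,\varepsilon))=c/\varepsilon$. The function $T$ is positive, definable and nonincreasing in $c$. For $c<c'$, we apply (6) with $s=T(c',\varepsilon)$ and $t=T(c,\varepsilon)$ to get
$$\frac{T(c,\varepsilon)}{T(c',\varepsilon)}\ge1+\frac{c'-c}{\varepsilon}\to\infty\qquad(\varepsilon\downarrow0). \tag{7}$$
By (F2), however, two of the infinitely many levels, say $c<c'$, have the same exponent $\lambda$. For these two levels the quotient in (7) has a finite limit, a contradiction. □

We can now estimate the function $D$.

**Proposition 3.4** *Let $\mathcal S$ be polynomially bounded, and let $f:\mathbb R^n\to\mathbb R$ be definable. There is a constant $\kappa$, depending only on $f$ and the splitting $x=(u,z)$, with the following property. Suppose that $X$ has diameter $R$ and contains a closed ball of radius $\rho>0$, and that $\theta=f|_X$ is a payoff on $X$ with Lipschitz constant $L>0$. Then*
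$$D(x',g;x)\le\kappa LR\,\frac{\|z-z'\|}{\rho+\|z-z'\|}\qquad\forall(x',g)\in\Gamma,\ \forall x\in X. \tag{8}$$

**Proof.** For $q=(x',p,d,\ell)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n_\nu}\times(0,\infty)$, put
$$\phi(q,t):=\frac{f(p_t+t\bar d)-f(p_t)}{\ell\,t},\qquad p_t=x'+t(p-x').$$
Let $Q$ be the set of all $q$ for which $\phi(q,\cdot)$ is continuous on $(0,1]$ and satisfies (6). This set is definable and does not depend on $X$ or $L$. Let $C$ be the constant from Lemma 3.3.

In the situation of Lemma 3.2 with $r>0$, part (a) shows that $(x',p,d,2Lr)\in Q$. Hence $\psi(s)\le\psi(1)+2CLr$ for all $s\in(0,1]$. For $r=0$, the same inequality follows directly from (a). Combining this with part (b), we obtain
$$g^Td\le\theta(p+\bar d)-\theta(p)+2(C+1)L\|p-x'\| \tag{9}$$
whenever $x'\in\operatorname{int}X$, $g\in\partial\theta(x')$ and $p,\,p+\bar d\in X$.

By continuity, it is enough to prove (8) for $x'\in\operatorname{int}X$ and $g\in\partial\theta(x')$. Let $x\in X$ and $\delta:=\|z-z'\|$. If $\delta=0$, then (8) is the subgradient inequality. Otherwise, let $x^0$ be the centre of the ball and define
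$$\tau:=\frac{\delta}{\rho+\delta},\qquad p:=(1-\tau)x'+\tau x^0,\qquad d:=(1-\tau)(u-u').$$
Then $p\in X$, and
$$p+\bar d=(1-\tau)x+\tau\Big[x^0+\frac\rho\delta\,(0,z'-z)\Big]\in X,$$
because the point in brackets belongs to the ball. These representations also give $\|p-x'\|\le\tau R$ and $\|p+\bar d-x\|\le\tau R$. Using $\|g\|\le L$ and (9), we find
$$\begin{aligned}
D(x',g;x)&\le\theta(x')-\theta(x)+g^Td+\tau LR\\
&\le[\theta(x')-\theta(p)]+[\theta(p+\bar d)-\theta(x)]+(2C+3)\tau LR\\
&\le(2C+5)\tau LR.
\end{aligned}$$
Thus (8) holds with $\kappa:=2C+5$. □

The following is our main extension result. It does not require interior points, so equality constraints are allowed.

**Theorem 3.5** *Let $\mathcal S$ be a polynomially bounded o-minimal structure, and let $X$ be nonempty, compact and convex. Then every Lipschitz $\mathcal S$-tame payoff on $X$ has an extension that is Lipschitz on $\mathbb R^n$. If $X$ is definable, the extension can also be chosen definable.*

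**Proof.** First let $\operatorname{int}X\ne\emptyset$, and use the notation of Proposition 3.4. The set $\Gamma$ is bounded. Inequality (8) gives (2), and it gives (3) with
$$\omega(\delta):=K\delta,\qquad K:=\kappa LR/\rho.$$
By Theorem 2.2, the function $\Theta^\omega$ is an extension. It is a maximum of functions with Lipschitz constants $L$ in $u$ and $K$ in $z$, so it has the same Lipschitz constants. If $X$ is definable, then so are $\theta$, $\Gamma$ and $\Theta^\omega$.

In the general case, let $M$ be the linear space parallel to the affine hull of $X$, and let $E:=\mathbb R^{n_\nu}\times\{0\}$. Choose a complement of $M\cap E$ in $E$ and enlarge it to a complement $W$ of $M$ in $\mathbb R^n$. Let $\pi$ be the affine projection onto the affine hull of $X$ along $W$. By construction, the linear part of $\pi$ maps $E$ into $E$. The set
$$\tilde X:=X+\{w\in W\mid\|w\|\le1\}$$
is compact and convex, has interior points, and satisfies $\pi(\tilde X)=X$. It is definable if $X$ is.

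The function $\theta\circ\pi$ is Lipschitz and tame on $\tilde X$. It is convex in $u$, because $\pi$ maps points that differ only in $u$ to points that differ only in $u$. The first part of the proof therefore applies to $\theta\circ\pi$. Its extension also extends $\theta$, since $X\subseteq\tilde X$ and $\pi$ is the identity on $X$. □

**Corollary 3.6** *Let $X$ be nonempty, compact and convex. Suppose that all payoffs $\theta_\nu$ on $X$ are Lipschitz and tame with respect to a polynomially bounded o-minimal structure, for example Lipschitz and semialgebraic. Then:*

*(a) The GNEP has a solution.*

*(b) There are Lipschitz extensions for which both problems (1) attain the optimal value zero, and all their global minima solve the GNEP.*

*(c) If $\operatorname{int}X\ne\emptyset$, these extensions can be chosen so that the global minima are exactly the solutions that are normalized for every choice of extensions.*

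**Proof.** Apply Theorem 3.5 to each player. Statements (a) and (b) then follow from the results of [15] and [7] recalled in Section 1. If $\operatorname{int}X\ne\emptyset$, the extensions constructed above are canonical, so (c) follows from Theorem 2.3. □

**Remark 3.7** A differentiable extension need not exist, even for a polynomial payoff on a box. Let $\theta(u,z)=zu^2$ on $[-1,1]\times[0,1]$. For any extension $\Theta$, the function
$$z\mapsto\Theta(1,z)+\Theta(-1,z)-2\Theta(0,z)$$
is nonnegative on $\mathbb R$ and equals $2z$ on $[0,1]$. Hence it is not differentiable at zero. Accordingly, Corollary 3.6 makes no claim about differentiability of the objective functions in (1).

## 4 Games without a Solution

We now show that polynomial boundedness, Lipschitz continuity and convexity are each needed in Corollary 3.6 (a). All examples have two players. Player 1 controls $u\in\mathbb R$, player 2 controls $(a,b)\in\mathbb R^2$, and
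$$X:=\{(u,a,b)\mid 0\le u\le\tfrac13,\ \ 0\le b\le1,\ \ a^2\le(2-u)b\}. \tag{10}$$
The last constraint is a rotated second-order cone constraint. Thus $X$ is compact, convex and semialgebraic, and it has interior points. Cones of this kind are a standard source of discontinuous strategy sets, cf. [4] and [14, Section 10].

For $b>0$, put $h:=2-a^2/b$, so that $u\le h\le2$ on $X$. The strategy set of player 1 is $[0,\min\{\frac13,h\}]$ if $b>0$, and it is $[0,\frac13]$ if $(a,b)=(0,0)$.

**Lemma 4.1** *Let $\varphi:[0,1]\to\mathbb R$ be convex, strictly increasing and continuously differentiable, and let $\theta_2:=\varphi(b)-ua$. Suppose that $(a,b)$ is a best response of player 2 to $u$.*

*(a) If $u=0$, then $(a,b)=(0,0)$.*

*(b) If $u>0$, then $b>0$ and $h=u$. Moreover, $b=1$ or $u\le2\varphi'(b)$.*

**Proof.** (a) Player 2 minimizes $\varphi(b)$. This gives $b=0$ and therefore $a=0$.

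(b) Optimality requires $a=\sqrt{(2-u)b}$, and $b$ minimizes $\varphi(b)-u\sqrt{(2-u)b}$ on $[0,1]$. This function has right derivative $-\infty$ at zero. Hence $b>0$ and $h=u$. If $b<1$, then
$$\varphi'(b)=\frac{u\sqrt{2-u}}{2\sqrt b}\ge\frac u2. \qquad\square$$

Our first example uses a power with a variable exponent. The same type of function occurs in Parusiński's example of a set without a Lipschitz stratification, see [12].

**Example 4.2** On the set (10), let
$$\theta_1:=u\,(1-2h^b),\qquad\theta_2:=\varphi(b)-ua,\qquad\varphi(b):=\tfrac16\,b^2e^{-1/b}$$
for $b>0$, and let $\theta_1:=-u$ and $\varphi(0):=0$ for $b=0$. We claim that these are Lipschitz payoffs and that the game has no solution.

The derivative $\varphi'(b)=\frac16(2b+1)e^{-1/b}$ is positive and increasing on $(0,1]$ and tends to zero as $b\downarrow0$. Hence $\theta_2$ is a Lipschitz payoff, and Lemma 4.1 applies.

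The function $\theta_1$ is linear in $u$. On $\operatorname{int}X$, the function $w:=uh^b$ has the partial derivatives
$$w_u=h^b,\qquad w_a=-2a\,\frac uh\,h^b,\qquad w_b=\frac uh\,h^b\Big(h\log h+\frac{a^2}{b}\Big).$$
They are bounded because $0<u<h\le2$, $0<b<1$ and $a^2\le2b$. Thus $w$ is Lipschitz on the convex set $\operatorname{int}X$ and has a Lipschitz continuation to $X$. This continuation equals $uh^b$ for $b>0$. At $(u,0,0)$ it equals $\lim_{b\downarrow0}u2^b=u$. Consequently, $\theta_1=u-2w$ is Lipschitz on $X$.

Now assume that $(u,a,b)$ is a solution. If $u=0$, then $(a,b)=(0,0)$ by Lemma 4.1. But then player 1 minimizes $-u$ on $[0,\frac13]$, so $u=0$ is not optimal.

If $u>0$, then $b>0$ and $h=u$. Since $2\varphi'(b)\le e^{-1/b}$ and $\frac13<e^{-1}$, both alternatives in Lemma 4.1 (b) yield $h\le e^{-1/b}$. The payoff of player 1 therefore has the slope
$$1-2h^b\ge1-2/e>0,$$
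and the feasible strategy $0$ is strictly better than $u$. Hence there is no solution. By Rosen's theorem, the two payoffs cannot both have extensions.

Together with Section 3, this example gives the announced dichotomy.

**Theorem 4.3** *For an o-minimal structure $\mathcal S$ on the real field, the following statements are equivalent:*

*(a) $\mathcal S$ is polynomially bounded.*

*(b) Every Lipschitz $\mathcal S$-tame payoff on a nonempty compact convex set has a Lipschitz extension.*

*(c) Every GNEP with Lipschitz $\mathcal S$-tame payoffs on a nonempty compact convex set has a solution.*

**Proof.** Theorem 3.5 shows that (a) implies (b), and Rosen's theorem shows that (b) implies (c). If (a) fails, then the exponential function is definable by (F3), and so is the logarithm. The payoffs of Example 4.2 are then definable, so (c) fails. □

We next show that Lipschitz continuity cannot be relaxed to Hölder continuity, however close to one the exponent is.

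**Example 4.4** Let $k\ge1$ be an integer. On the set (10), define
$$\chi:=u\max\{0,\,1-h/b^k\}\quad(b>0),\qquad \chi:=0\quad(b=0),$$
and
$$\theta_1:=-u+2\chi,\qquad\theta_2:=\frac{b^{k+1}}{6(k+1)}-ua.$$
Both functions are semialgebraic. The first is linear in $u$, and the second is a polynomial that is convex in $(a,b)$ for $b\geq0$.

We claim that $\chi$ is Hölder continuous with exponent $k/(k+1)$. Where $\chi>0$, we have $u\le h<b^k$. Hence $0\le\chi\le b^k$ on $X$. At interior points with $h<b^k$,
$$|\chi_u|\le1,\qquad|\chi_a|=\frac{2|a|u}{b^{k+1}}\le\frac{2\sqrt2}{b},\qquad|\chi_b|\le\frac{ua^2}{b^{k+2}}+\frac{kuh}{b^{k+1}}\le\frac{2+k}{b}.$$
So there is a constant $c_k$ such that $\chi$ has the Lipschitz constant $c_k/b_0$ on $X\cap\{b\ge b_0\}$ for every $b_0\in(0,1)$.

Take two points of $X$ at distance $\delta\in(0,1)$, and put $b_0:=\delta^{1/(k+1)}\ge\delta$. If both have $b\ge b_0$, their values of $\chi$ differ by at most $c_k\delta/b_0=c_k\delta^{k/(k+1)}$. Otherwise both have $b\le2b_0$, and the values differ by at most $(2b_0)^k=2^k\delta^{k/(k+1)}$. Since $\chi$ is bounded, the claim follows.

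A solution with $u=0$ is excluded as in Example 4.2. If $u>0$, Lemma 4.1 gives $h=u\le b^k/3$. The payoff of player 1 then has the slope $1-2h/b^k\ge\frac13$, so $u$ is not optimal. Again there is no solution, and the payoffs cannot both have extensions.

**Remark 4.5** Convexity in the player's own variables cannot be weakened to quasiconvexity either. Take $k=1$ in Example 4.4 and replace $\theta_1$ by $u\theta_1=-u^2+2u\chi$. This function is semialgebraic. It is Lipschitz by the above derivative bounds, since $u\le b$ wherever $\chi>0$. On each strategy set of player 1, it is monotone and orders the strategies in the same way as $\theta_1$. Hence the game still has no solution.

## 5 Extension of Arbitrary Lipschitz Payoff Functions

Without tameness, the answer to our question depends on the geometry of $X$. Fix a player and let $Z:=\{z\mid X(z)\ne\emptyset\}$. Recall that $X(\cdot)$ is *lower semicontinuous on $Z$* if $\operatorname{dist}(u,X(z^k))\to0$ whenever $z^k\to z$ in $Z$ and $u\in X(z)$.

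**Theorem 5.1** *Let $X$ be compact and convex with $\operatorname{int}X\neq\emptyset$. Every Lipschitz payoff on $X$ for the given player has an extension if and only if $X(\cdot)$ is lower semicontinuous on $Z$.*

**Proof.** Suppose first that $X(\cdot)$ is lower semicontinuous and that $\theta$ is Lipschitz. Then $\Gamma$ is bounded. Let $(x',g)\in\Gamma$ be the limit of pairs $(x^k,g^k)$ with $x^k=(u^k,z^k)\in\operatorname{int}X$ and $g^k\in\partial\theta(x^k)$. Given $u\in X(z')$, choose $v^k\in X(z^k)$ with $v^k\to u$. Passing to the limit in
$$\theta(v^k,z^k)\ge\theta(x^k)+(g^k)^T(v^k-u^k)$$
gives (2). Hence $\theta$ has an extension by Theorem 2.2.

Conversely, suppose that there are $z^k\to\bar z$ in $Z$, $\bar u\in X(\bar z)$ and $c>0$ with $\operatorname{dist}(\bar u,X(z^k))\ge4c$ for all $k$. We construct a Lipschitz payoff that violates (2).

Choose unit vectors $\xi^k$ with $(\xi^k)^T(\bar u-v)\ge4c$ for all $v\in X(z^k)$. After passing to a subsequence, $\xi^k\to\xi$. The function
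$$H(z):=\max\{\xi^Tv\mid v\in X(z)\}$$
is concave and upper semicontinuous on $Z$. Since $X$ is bounded, $H(z^k)\le H(\bar z)-3c$ for large $k$. By upper semicontinuity, we may move each $z^k$ slightly and assume that
$$z^k\in\operatorname{int}Z,\qquad z^k\to\bar z,\qquad H(z^k)\le H(\bar z)-2c. \tag{11}$$
Let $w^k$ be a supergradient of $H$ at $z^k$. Then $(w^k)^T(\bar z-z^k)\ge2c$, and therefore $\eta_k:=1/\|w^k\|\to0$. Put $\varepsilon_k:=c\,e^{-1/\eta_k}$ and
$$\ell_k(u):=\varepsilon_k+\xi^Tu-H(z^k),\qquad\sigma_k(z):=\varepsilon_k+(w^k)^T(z-z^k).$$
The supergradient inequality gives $\ell_k(u)\le\sigma_k(z)$ on $X$. Now define
$$f_k(u,z):=\max\{\ell_k(u),0\}\;m_k(\sigma_k(z)),\qquad
m_k(\sigma):=\begin{cases}1,&\sigma\le\varepsilon_k,\\ \eta_k\log(c/\sigma),&\varepsilon_k\le\sigma\le c,\\ 0,&\sigma\ge c.\end{cases}$$
Each $f_k$ is locally Lipschitz and convex in $u$, and it has the following properties.

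(i) $f_k$ has the Lipschitz constant $\sqrt2$ on $X$. Indeed, almost everywhere on $X$, its gradient in $u$ has norm at most one, and its gradient in $z$ either vanishes or has the norm $\ell_k\eta_k\|w^k\|/\sigma_k\le1$.

(ii) $0\le f_k\le c\eta_k$ on $X$. Indeed, $f_k>0$ implies $0<\ell_k\le\sigma_k<c$, and then $f_k\le\eta_k\sigma_k\log(c/\sigma_k)\le c\eta_k$.

(iii) $f_k(\cdot,z)=0$ for all $z$ near $\bar z$, because $\sigma_k(\bar z)>2c$.

(iv) $f_k(\cdot,z^k)=\max\{\ell_k,0\}$.

By (iii) and $\eta_k\to0$, we can pass to a subsequence such that
$$f_j(\cdot,z^k)=0\quad\text{and}\quad c\eta_k\le\varepsilon_j/2\qquad\text{whenever }j<k.$$
Let $\theta:=\sup_kf_k$ on $X$. This is a Lipschitz payoff by (i) and (ii), and $\theta(\cdot,\bar z)=0$ by (iii).

On $X(z^k)$, all functions $f_j(\cdot,z^k)$ with $j\ne k$ are at most $\varepsilon_k/2$. By (iv), we therefore have $\theta(u,z^k)=\ell_k(u)$ for all $u\in X(z^k)$ with $\ell_k(u)>\varepsilon_k/2$. The maximum of $\ell_k$ on $X(z^k)$ is $\varepsilon_k$. Since $z^k\in\operatorname{int}Z$, the points $u$ with $(u,z^k)\in\operatorname{int}X$ are dense in $X(z^k)$, cf. [14, Theorem 6.8]. Hence there is a point $x^k=(u^k,z^k)\in\operatorname{int}X$ with $\ell_k(u^k)>\varepsilon_k/2$, and at this point $\xi\in\partial\theta(x^k)$.

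Let $x'=(u',\bar z)$ be an accumulation point of $\{x^k\}$. Then $(x',\xi)\in\Gamma$, and (11) gives $\xi^Tu'\le H(\bar z)-2c$. Choose $x=(u,\bar z)\in X$ with $\xi^Tu=H(\bar z)$. Since $\theta(x)=\theta(x')=0$, we obtain
$$D(x',\xi;x)=\xi^T(u-u')\ge2c>0.$$
Thus (2) fails, and $\theta$ has no extension. □

## 6 Final Remarks

We have examined the payoff values at infeasible points on which the reformulations (1) rely. For Lipschitz payoffs that are tame in a polynomially bounded o-minimal structure, suitable values exist on every compact convex feasible set, and the game has a solution. Every other o-minimal structure contains a Lipschitz game in three variables without a solution. When the feasible set has interior points and extensions exist, the canonical ones give the smallest possible set of normalized equilibria.

Two quantitative questions remain open. Our proof gives no explicit value for the constant $\kappa$ in Proposition 3.4, and a bound in terms of the degree of a semialgebraic payoff would be of interest. Moreover, evaluating (4) requires a maximization that is nonconvex in general. For numerical work with (1), one would like to know which classes of payoffs have extensions that can be evaluated by convex optimization.
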